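\documentclass[letterpaper,10pt,conference]{IEEEconf}
\usepackage{cite,amsmath,amssymb,booktabs,algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DT}{D_{\mathrm T}}
\newcommand{\tr}{{\mathsf T}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf The Optimal Degree of Mixing Polynomials for Distributed Nonconvex Optimization: Exact on Trees, Within a Factor of Two on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the degree of a mixing polynomial can be when the edge weights are designed together with it. Every connected graph has one weighted Laplacian and a polynomial of degree $\DT$ that average to any prescribed positive accuracy, where $\DT$ is the least diameter of a spanning tree. This degree depends neither on the accuracy, nor on the number $N$ of nodes, nor on an eigengap. For errors below $1/N$, it is optimal on every tree and within a factor of two on every graph. With this design, the primal-dual proximal algorithm MAP-Pro matches the rates of centralized gradient descent up to absolute constants, for smooth nonconvex costs and under the Polyak-{\L}ojasiewicz (P-{\L}) condition, using $\DT+1$ rounds per iteration. Local smoothness constants affect its parameters but not its rates. On trees, no smaller degree has this property with constant parameters. Exact averaging behaves differently: on a family of trees of diameter four it requires degree $\Omega(\log N)$, whatever the matrix. Our upper bounds assume a known graph and exact arithmetic. The range of the weights is polynomial in $N$ and the inverse error for fixed diameter, but grows very rapidly with the diameter.
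\end{abstract}

\section{INTRODUCTION}

Many distributed optimization algorithms communicate by multiplying the local variables by one symmetric gossip matrix $H$. Their guarantees depend on the ratio $\kappa$ between the largest and the smallest positive eigenvalues of $H$. To weaken this dependence, Ou, Qiu, Wang and Lu \cite{mappro} place a polynomial of $H$ in the proximal term of a primal-dual method, called MAP-Pro, and choose the polynomial by Chebyshev acceleration. Their work raises two questions. How little can the topology cost when the mixing is designed as well as possible? And can the rate depend on the smoothness of the global cost alone, which is the only smoothness they assume?

Chebyshev acceleration reduces the network factor to $\sqrt\kappa$, up to logarithms, for convex \cite{scaman}, nonconvex \cite{sunhong,luo,upp} and P-{\L} problems \cite{bai}. This is optimal over all networks with a given $\kappa$; see \cite{yarmoshik} for the role of logarithms when local and global constants differ. On a particular network, however, $\sqrt\kappa$ may far exceed the diameter $D$. Minimizing $\kappa$ over the weights, as in \cite{xiaoboyd}, cannot remove vertex bottlenecks \cite{oz}. On every tree, for instance, all gossip matrices have $\kappa\ge 3N/16$.

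Routing along a spanning tree averages in $\DT\le 2D$ rounds \cite{georgopoulos,hendrickx} and leads to diameter-dependent optimization bounds \cite{scaman,lu,tyurin}, but it gives up the single symmetric matrix. With one matrix, exact averaging takes as many rounds as there are distinct positive eigenvalues. This number is $D$ on distance-regular graphs and at most $N-1$ in general \cite{hendrickx}. Apers and Sarlette \cite{apers}, whose work is closest to ours, choose weights that cluster the spectrum near the roots of a quadratic filter, using a local numerical search. They ask how the diameter bounds the best rate under optimized weights. They also ask whether $k$-step averaging by time-varying matrices implies exact averaging by a polynomial of degree $k$.

In this paper, we show that one symmetric matrix is as fast as tree routing at every positive accuracy. The weights of each layer of a spanning tree are tuned so that all its branches share one eigenvalue exactly. Each layer then costs only two roots of the polynomial, however many nodes it has. Our results are the following.
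\begin{itemize}
\item Degree $\DT$ suffices for every error $\delta>0$, and degree $D$ is necessary for $\delta<1/N$ (Theorem~\ref{th:design}).
\item With this design, MAP-Pro needs $\mathcal O(DL\Delta/\epsilon^2)$ rounds for an $\epsilon$-stationary point, where $L$ is the global smoothness constant and $\Delta$ bounds the initial gap. Under the P-{\L} condition with constant $\nu$, it needs $\mathcal O(D(L/\nu)\log(1/\epsilon))$ rounds (Theorems~\ref{th:nonconvex} and~\ref{th:pl}). The tuning uses bounds on the local smoothness and on the initial gradient disagreement.
\item With constant parameters and degree below $D$, MAP-Pro either diverges or slows down in proportion to the local smoothness constant (Theorem~\ref{th:threshold}). On trees, $D$ is therefore an exact threshold.
\item Exact averaging can require degree $\frac16\log_2N$ when $D=\DT=4$ (Theorem~\ref{th:exact}). The second question of \cite{apers} thus has a negative answer even if $k$ is replaced by any function of $k$.
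\end{itemize}
These are statements about communication rounds in exact arithmetic. We do not claim that the design is numerically practical, or that it uses fewer rounds than routing.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} constructs the weights and the polynomial. Section~\ref{sec:conv} gives the convergence rates, and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:example} works out an example and Section~\ref{sec:concl} concludes. The main proofs are in the Appendix.

\emph{Notation:} $\mb 1$ is the all-ones vector, $e_v$ is a coordinate vector, and $J=\mb 1\mb 1^\tr/N$. The norm $\|\cdot\|$ is Euclidean or spectral. An $N\times N$ matrix $A$ acts on $\R^{Nd}$ as $A\otimes I_d$. The compression of a symmetric matrix to a subspace is the operator on that subspace with the same quadratic form.

\section{PROBLEM FORMULATION}\label{sec:problem}

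The $N\ge2$ nodes of a connected undirected graph $\mathcal G$ aim to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where only node $i$ knows $f_i$. Let $D$ be the diameter of $\mathcal G$ and $\DT$ the least diameter of a spanning tree. Breadth-first search gives $D\le\DT\le2D$, and $\DT=D$ on trees.

A matrix \emph{complies} with $\mathcal G$ if its off-diagonal entries vanish outside the edges. Multiplying by it takes one round. A \emph{gossip matrix} is a compliant symmetric positive semi-definite matrix with null space $\operatorname{span}(\mb 1)$.

\begin{assumption}\label{as:smooth}
For some $0<L\le M$, (i) $\nabla f$ is $L$-Lipschitz, and (ii) each $\nabla f_i$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:bounded}
$f^*:=\inf f>-\infty$.
\end{assumption}

In \cite{mappro}, local smoothness is inferred from global smoothness. That inference fails, as $f_2=-f_1$ shows, so the constant there must be read as $M$. We keep the two constants separate and allow $M/L$ to be arbitrarily large.

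\section{ALGORITHM DEVELOPMENT}\label{sec:alg}

Let $\mb x^k$ stack the local estimates $x_i^k$, and let $\mb g^k$ stack the gradients $\nabla f_i(x_i^k)$. With constant parameters, MAP-Pro \cite{mappro} reads
\begin{subequations}\label{eq:map}
\begin{align}
\mb z^k&=\mb g^k+\theta\mb q^k+\rho H\mb x^k,\\
\mb x^{k+1}&=\mb x^k-G\mb z^k,\\
\mb q^{k+1}&=\mb q^k+\rho\tilde H\mb x^{k+1}.
\end{align}
\end{subequations}
Here $H,\tilde H$ are gossip matrices, $\theta,\rho,\zeta>0$, and $G=\zeta I-P_\tau(H)$, where the mixing polynomial $P_\tau$ has degree $\tau$ and $P_\tau(0)=0$. We always start from $x_1^0=\dots=x_N^0=x^0$ and $\mb q^0=0$.

We first design $H$. Take a spanning tree of diameter $\tau=\DT$, and put $h=\lfloor\tau/2\rfloor$ and $\ell=\lceil\tau/2\rceil$. The center of the tree is one node if $\tau$ is even, and two adjacent nodes otherwise. Root the tree at a central node. For $1\le t\le h$, let the layer $\mathcal V_t$ consist of the nodes at distance $h+1-t$ from the center. If $\tau$ is odd, let $\mathcal V_\ell$ consist of the other central node. The layers partition the non-root nodes, from the outside inwards. Algorithm~\ref{alg:weights} assigns the weights.

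\begin{algorithm}[t]
\caption{Weight design for error $\delta\in(0,1)$}\label{alg:weights}
\begin{algorithmic}[1]
\STATE Set $\Lambda_1=1$ and $\Lambda_{t+1}=6(N\Lambda_t)^{2t+4}/\delta$.
\FOR{$t=1,\dots,\ell$ and each $v\in\mathcal V_t$}
\STATE Let $K_v$ be the Laplacian of the subtree formed by $v$ and its descendants, whose weights are already set.
\STATE Give the edge from $v$ to its parent the weight
$$w_v=1\big/\big[(\Lambda_tI-K_v)^{-1}\big]_{vv}.$$
\ENDFOR
\STATE Return $H$, twice the Laplacian with these weights.
\end{algorithmic}
\end{algorithm}

Line~4 makes $\Lambda_t$ an eigenvalue of every branch of layer $t$ when the parent is held at zero. Branches with a common eigenvalue create a multiple eigenvalue when they meet at one node, an observation that goes back to Parter \cite{parter}. Our branches have different parents, but the much heavier inner edges make those parents act almost as one node.

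\begin{theorem}\label{th:design}
Let $\delta\in(0,1)$ and $\tau=\DT$. Algorithm~\ref{alg:weights} returns a gossip matrix $H$, and there is a polynomial $r(\lambda)=\prod_{j=1}^\tau(1-\lambda/\alpha_j)$ with all $\alpha_j>0$ such that
\begin{equation}\label{eq:spectral}
\lambda\ge1\quad\text{and}\quad\lambda|r(\lambda)|\le\delta
\end{equation}
for every nonzero eigenvalue $\lambda$ of $H$. In particular, $\|r(H)-J\|\le\delta$. Moreover,
\begin{equation}\label{eq:kappa}
\kappa\le2(6N/\delta)^{(\tau+4)^{\tau/2}}.
\end{equation}
Conversely, $\|p(A)-J\|\ge1/N$ for every compliant matrix $A$ and every polynomial $p$ of degree below $D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

Thus $\DT$ steps $\mb x\leftarrow(I-H/\alpha_j)\mb x$, with stepsizes common to all nodes, average to within $\delta$. By taking Schur complements, the weights can be computed in one sweep from the leaves: for $v\in\mathcal V_t$ we have $w_v=s_v(\Lambda_t)$, where
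\[
s_v(\lambda)=\lambda-\sum_{u\text{ child of }v}\frac{w_us_u(\lambda)}{s_u(\lambda)-w_u}.
\]

We next turn $r$ into parameters for \eqref{eq:map}. Fix $0<\delta\le L^2/(200M^2)$, let $\omega(\lambda)=(1-\frac{\lambda}{12\delta})r(\lambda)$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
\tilde H=H,\quad\theta=1,\quad\zeta=\frac1{2L},\quad\rho=-\frac{\omega'(0)}{\zeta},\\
P_\tau(\lambda)=\zeta-\frac{1-\omega(\lambda)}{\rho\lambda}.
\end{gathered}
\end{equation}
Then $P_\tau$ has degree $\DT$ and vanishes at zero. Since $r'(0)<0$, we have $\rho\ge1/(12\delta\zeta)$. By \eqref{eq:spectral}, $|\omega|\le1/12$ at every nonzero eigenvalue of $H$. Hence
\begin{equation}\label{eq:props}
\begin{gathered}
I-\rho GH=\omega(H),\qquad\|\omega(H)-J\|\le\tfrac1{12},\\
G\succ0,\qquad\|G-\zeta J\|\le13\delta\zeta .
\end{gathered}
\end{equation}
In particular $0\preceq P_\tau(H)\prec\zeta I$, as \cite{mappro} requires. An iteration uses $\DT$ rounds for $G\mb z^k$ and one round for $H\mb x^{k+1}$.

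\section{CONVERGENCE ANALYSIS}\label{sec:conv}

Let $\bar x^k=\frac1N\sum_ix_i^k$, let $\Delta>0$ bound $f(x^0)-f^*$, and let $\sigma^2>0$ bound $\frac1N\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$. Define
\begin{align*}
E_k^2&=\frac{M^2}{N}\sum_{i=1}^N\|x_i^k-\bar x^k\|^2,\\
V^k&=4L(f(\bar x^k)-f^*)+16E_{k+1}^2+4E_k^2 .
\end{align*}

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:smooth} and~\ref{as:bounded}, the iterates \eqref{eq:map} with parameters \eqref{eq:param} satisfy $V^0\le4(L\Delta+\delta\sigma^2)$ and
\begin{equation}\label{eq:descent}
V^{k+1}\le V^k-\|\nabla f(\bar x^k)\|^2-8E_{k+1}^2-2E_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Decreasing $\delta$ costs no rounds, so we take
\begin{equation}\label{eq:delta}
\delta=\min\{L^2/(200M^2),\ L\Delta/\sigma^2\}.
\end{equation}

\begin{theorem}\label{th:nonconvex}
Under Assumptions~\ref{as:smooth} and~\ref{as:bounded}, MAP-Pro with \eqref{eq:param} and \eqref{eq:delta} satisfies, for all $T\ge1$,
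\[
\frac1T\sum_{k=0}^{T-1}\big(\|\nabla f(\bar x^k)\|^2+E_k^2\big)\le\frac{8L\Delta}{T}.
\]
The left side is at most $\epsilon^2$ after $(\DT+1)\lceil8L\Delta/\epsilon^2\rceil$ rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The same parameters give a linear rate under the P-{\L} condition.

\begin{assumption}\label{as:pl}
For some $\nu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.
\end{assumption}

\begin{theorem}\label{th:pl}
Under Assumptions~\ref{as:smooth}--\ref{as:pl}, MAP-Pro with \eqref{eq:param} and \eqref{eq:delta} satisfies, for all $k\ge0$,
\[
f(\bar x^k)-f^*+E_k^2/L\le2\Delta\Big(1-\frac\nu{2L}\Big)^k .
\]
For $\epsilon\in(0,1)$, the left side is at most $\epsilon\Delta$ after $(\DT+1)\lceil(2L/\nu)\ln(2/\epsilon)\rceil$ rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The iteration counts involve neither $M$ nor the graph. The graph enters the round counts only through $\DT+1$.

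\section{LIMITS OF MIXING ACCELERATION}\label{sec:limits}

We first show that a rate independent of $M$ needs degree at least $D$. For $M>L$, let $\mathcal Q$ be the class of scalar problems $f_i(x)=\frac12a_ix^2+b_ix$ with $|a_i|\le M$ and $\frac1N\sum_ia_i=L$. They satisfy Assumptions~\ref{as:smooth}--\ref{as:pl} with $\nu=L$.

\begin{theorem}\label{th:threshold}
Consider \eqref{eq:map} with any gossip matrices $H,\tilde H$ and any constant parameters for which $G\succeq0$. If the iterates started from $x^0=0$ are bounded on each problem in $\mathcal Q$, then
\begin{equation}\label{eq:necessary}
\zeta\|G-\zeta J\|\le 4N/(M-L)^2 .
\end{equation}
If also $\tau<D$, then halving $f(\bar x^k)-f^*$ takes at least $(M-L)/(8NL)$ iterations on some problem in $\mathcal Q$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

On a tree, degree $D$ gives the centralized rate for every $M$. At degree $D-1$, the iteration count is unbounded as $M\to\infty$, even if all weights and parameters are retuned for each $M$.

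When $M$ is large, other algorithms cannot improve the order of our round counts either. Call a method \emph{zero-respecting} if every vector that a node forms is supported on coordinates that have appeared in its own gradients or in messages it received. Local computation and message sizes are unrestricted. The next bound uses the standard splitting argument of \cite{scaman,lu,tyurin,bai}, and we include it for completeness.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ such that, on every connected graph and for $M\ge CNL$, zero-respecting methods need in the worst case
\begin{itemize}
\item[(i)] $\Omega(DL\Delta/\epsilon^2)$ rounds to reach $\|\nabla f\|\le\epsilon$ under Assumptions~\ref{as:smooth} and~\ref{as:bounded}, if $\epsilon^2\le L\Delta/C$;
\item[(ii)] $\Omega(D(L/\nu)\log(1/\epsilon))$ rounds to reduce $f-f^*$ by a factor $\epsilon$ under Assumptions~\ref{as:smooth}--\ref{as:pl}, if $L/\nu\ge C$ and $\epsilon\le1/C$.
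\end{itemize}
The hard problems satisfy the initial bound with $\sigma^2=2NL\Delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Our parameters depend on $M$. By \eqref{eq:necessary}, one choice of parameters can serve every $M$ only if $G=\zeta J$. That is, global smoothness alone forces the polynomial to average exactly. The degree needed for this is not bounded by any function of the diameter.

Let $\mathcal T_n$ be the tree whose root is adjacent to $n$ hubs, the $k$-th of which has $k$ leaves. For $n\ge2$ it has diameter four and $N=(n+1)(n+2)/2$ nodes.

\begin{theorem}\label{th:exact}
Let $n\ge4$ and let $H$ be any real matrix that complies with $\mathcal T_n$. Every real polynomial $r$ with $r(H)=J$ has degree at least $\frac16\log_2N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Four time-varying matrices average exactly on $\mathcal T_n$ \cite{georgopoulos}, so this answers the question of \cite{apers}. Trees of larger diameter whose symmetric matrices all have more than $D+1$ distinct eigenvalues were already known \cite{barioli,kim}. Here the gap is unbounded at a fixed diameter, and it comes from the constraint on row sums.

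Theorem~\ref{th:exact} also shows that some growth in \eqref{eq:kappa} is unavoidable. On $\mathcal T_n$, at a fixed degree $\tau<\frac16\log_2N$, we must have $\kappa\to\infty$ as $\delta\to0$. Otherwise, a subsequence of the normalized matrices would converge to a gossip matrix, which has at least $\tau+1$ distinct positive eigenvalues by Theorem~\ref{th:exact}. Interpolating at the corresponding eigenvalues would give $r(0)\to0$, whereas $r(0)\to1$.

Table~\ref{tab} compares the network factors. To verify its last column, remove a centroid $v$ from a tree and choose a union $\mathcal A$ of components with $N/4\le|\mathcal A|\le N/2$. A gossip matrix on a tree has positive edge weights, so $\mb 1_{\mathcal A}^\tr H\mb 1_{\mathcal A}\le H_{vv}\le\|H\|$. Hence $\kappa\ge|\mathcal A|(1-|\mathcal A|/N)\ge3N/16$.

\begin{table}[t]
\centering\footnotesize
\caption{Network factors in the round bounds. Logarithms are omitted in the first two rows.}\label{tab}
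\begin{tabular}{lccc}
\toprule
Method&One matrix&Factor&On any tree\\
\midrule
MAP-Pro \cite{mappro}&yes&$\ge\kappa^3$&$\Omega(N^3)$\\
Chebyshev \cite{sunhong,luo,upp,bai}&yes&$\sqrt\kappa$&$\Omega(\sqrt N)$\\
Routing \cite{georgopoulos,tyurin}&no&$\DT$&$D$\\
Theorems~\ref{th:nonconvex}, \ref{th:pl}&yes&$\DT+1$&$D+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{AN EXPLICIT EXAMPLE}\label{sec:example}

On $\mathcal T_n$, the design has a closed form. For any $\Lambda\ge3(n+1)$, give each leaf edge weight $1$, and give the edge from the root to hub $k$ the weight
\[
w_k=\Lambda-k\Lambda/(\Lambda-1).
\]
Let $H$ be this Laplacian and put $\beta=2(n+1)^2/(\Lambda-n-1)$. The leaf edges alone have a Laplacian of norm $n+1$. The argument of Appendix~\ref{app:design} therefore places the positive eigenvalues of $H$ in
\[
[1-\beta,1]\ \cup\ \big[\tfrac{n+2}2-\beta,\tfrac{n+2}2\big]\ \cup\ \{\Lambda,\mu\}
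\]
for one number $\mu\ge\Lambda-n-1$. The quartic
\[
r(\lambda)=(1-\lambda)\Big(1-\frac{2\lambda}{n+2}\Big)\Big(1-\frac\lambda\Lambda\Big)\Big(1-\frac\lambda\mu\Big)
\]
then satisfies $\|r(H)-J\|\le\beta$, which tends to zero as $\Lambda\to\infty$.

Both parts of the design matter. The Chebyshev factor is $\Omega(\sqrt N)$ for all weights, and standard weights defeat every polynomial of low degree.

To see the latter, use the Metropolis weights $1/\max(\deg i,\deg j)$, with $n+1=m^2$ and $m\ge3$. Differences of sibling leaves give the eigenvalues $1/j$ for $m\le j\le m^2$. Together with $0$, these cut $[0,1/m]$ into intervals of length at most $m^{-2}$. Suppose $r(0)=1$, $|r|\le1/2$ at these eigenvalues, and $(\deg r)^2\le m/8$. If $R$ is the maximum of $|r|$ on $[0,1/m]$, Markov's inequality gives $|r'|\le m^2R/4$ there. Thus $R\le1+R/8$, and $1/2\le r(0)-r(m^{-2})\le R/4\le2/7$, a contradiction. Metropolis weights therefore need degree $\Omega(N^{1/8})$, against four for the tuned weights.

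\section{CONCLUSIONS}\label{sec:concl}

When the weights may be chosen and arithmetic is exact, the least degree that averages to arbitrary positive accuracy lies between $D$ and $\DT$, and equals $D$ on trees. Degree $\DT$ gives MAP-Pro the rates of centralized gradient descent in terms of the global smoothness constant. No bound in the diameter holds for exact averaging. We leave open the least degree on graphs with $\DT>D$, the true growth of the exact degree, and whether the exponent in \eqref{eq:kappa} can be made polynomial in the diameter.

\section{APPENDIX}

\subsection{Proof of Theorem~\ref{th:design}}\label{app:design}

We use a standard perturbation estimate.

\begin{lemma}\label{lem:pert}
Let $C,E\succeq0$ and $\|C\|\le c$. Suppose $E$ has null space $U$ of dimension $m$, and its positive eigenvalues are at least $B>0$, where $B\ge2c$. Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of the compression $C_U$ of $C$ to $U$, and let $\lambda_1\le\lambda_2\le\cdots$ be those of $C+E$. Then $\mu_i-2c^2/B\le\lambda_i\le\mu_i$ for $i\le m$, and $\lambda_i\ge B$ for $i>m$.
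\end{lemma}
\begin{proof}
Interlacing gives $\lambda_i\le\mu_i$, and $C+E\succeq E$ gives the last claim. For $u\in U$ and $u'\perp U$,
\[
2|u^\tr Cu'|\le\frac{2c^2}{B}\|u\|^2+\frac B2\|u'\|^2 .
\]
Hence $C+E\succeq(C_U-\frac{2c^2}BI)\oplus\frac B2I$. Since $B/2\ge c\ge\mu_m$, the $m$ smallest eigenvalues on the right are $\mu_i-2c^2/B$.
\end{proof}

Let $C_t$ be the $N\times N$ Laplacian of the edges weighted in stages $1,\dots,t$. Let $U_t$ be the space of vectors that are constant outside $\mathcal V_1\cup\dots\cup\mathcal V_t$, and let $A_t$ be the compression of $C_t$ to $U_t$. Then $C_0=0$, $U_0=\operatorname{span}(\mb 1)$, $U_\ell=\R^N$, and $\dim U_t-\dim U_{t-1}=|\mathcal V_t|$.

\emph{Step 1: the weights.} Put $c_0=0$ and $c_t=N\Lambda_t$, so that $\Lambda_t\ge3c_{t-1}$. Suppose the earlier weights are positive and $\|C_{t-1}\|\le c_{t-1}$. For $v\in\mathcal V_t$, the matrix $K_v$ is a diagonal block of $C_{t-1}$. Thus $\Lambda_tI-K_v$ is invertible and
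\begin{equation}\label{eq:w}
0<B_t:=\Lambda_t-c_{t-1}\le w_v\le\Lambda_t .
\end{equation}
All weights assigned so far are at most $\Lambda_t$. Comparison with the complete graph gives $\|C_t\|\le c_t$, so \eqref{eq:w} holds at every stage.

\emph{Step 2: low and high eigenvalues.} For $v\in\mathcal V_t$, the parent $p(v)$ lies outside $\mathcal V_1\cup\dots\cup\mathcal V_t$. If $x\in U_t$ takes the value $a$ outside these layers, then
\[
x^\tr(C_t-C_{t-1})x=\sum_{v\in\mathcal V_t}w_v(x_v-a)^2 .
\]
This is at least $B_t\operatorname{dist}(x,U_{t-1})^2$, because replacing each such $x_v$ by $a$ gives a vector in $U_{t-1}$. So the compression of $C_t-C_{t-1}$ to $U_t$ has null space $U_{t-1}$ and positive eigenvalues at least $B_t$.

Apply Lemma~\ref{lem:pert} on $U_t$. The lowest $\dim U_{t-1}$ eigenvalues of $A_t$ lie in $[0,c_{t-1}]$ and are within $2c_{t-1}^2/B_t$ of those of $A_{t-1}$. We call them low. The other $|\mathcal V_t|$ eigenvalues, which we call high, are at least $B_t$.

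\emph{Step 3: the high eigenvalues take at most two values.} For $v\in\mathcal V_t$, let $\phi_v=(\Lambda_tI-K_v)^{-1}e_v$, extended by zero outside the subtree of $v$. Then $\phi_v\in U_t$ and $K_v\phi_v=\Lambda_t\phi_v-e_v$. The choice of $w_v$ gives $w_v\phi_v(v)=1$, and therefore
\[
C_t\phi_v=\Lambda_t\phi_v-e_{p(v)} .
\]
For $v,v'\in\mathcal V_t$, the vector $e_{p(v)}-e_{p(v')}$ is orthogonal to $U_t$. Hence
\[
A_t(\phi_v-\phi_{v'})=\Lambda_t(\phi_v-\phi_{v'}).
\]
The $\phi_v$ are nonzero and have disjoint supports, so $\Lambda_t$ has multiplicity at least $|\mathcal V_t|-1$. As $\Lambda_t>c_{t-1}$, this accounts for all high eigenvalues but one. Denote that one by $\Lambda_t'\ge B_t$.

\emph{Step 4: the polynomial.} Put $r_0=1$ and
\[
r_t(\lambda)=r_{t-1}(\lambda)(1-\lambda/\Lambda_t)(1-\lambda/\Lambda_t').
\]
If $\tau$ is odd, then $|\mathcal V_\ell|=1$ and we omit the factor $1-\lambda/\Lambda_\ell$. Thus $r_\ell$ has degree $\tau$, and all its roots are at least $1$. We claim that, apart from one zero eigenvalue, the eigenvalues of $A_t$ satisfy
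\begin{equation}\label{eq:induction}
\lambda\ge1-\frac{t-1}{2N},\qquad\lambda|r_t(\lambda)|\le\frac{(t-1)\delta}{2N}.
\end{equation}
High eigenvalues are at least $1$ and are roots of $r_t$, so they satisfy \eqref{eq:induction}. This settles $t=1$.

Assume the claim for some $1\le t<\ell$, and write $c=c_t$. Note that $2t+1\le\tau\le N\le c$. In passing from $A_t$ to the low eigenvalues of $A_{t+1}$, each eigenvalue stays in $[0,c]$ and moves by at most
\[
\frac{2c^2}{\Lambda_{t+1}-c}\le\frac{3c^2}{\Lambda_{t+1}}=\frac{\delta}{2c^{2t+2}}\le\frac1{2N}.
\]
On $[0,c]$, the function $\lambda r_t(\lambda)$ is a product of $2t+1$ affine factors, each of modulus at most $c$ and of slope at most $1$ in modulus. It is therefore $(2t+1)c^{2t}$-Lipschitz, and its value changes by at most $(2t+1)\delta/(2c^2)\le\delta/(2N)$. The new factors of $r_{t+1}$ lie in $[0,1]$ on $[0,c]$. This proves \eqref{eq:induction} for $t+1$.

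\emph{Step 5: conclusion.} We have $H=2C_\ell=2A_\ell$ and $\ell\le N$. So \eqref{eq:induction} yields \eqref{eq:spectral} for $r(\lambda)=r_\ell(\lambda/2)$, and $\kappa\le2c_\ell$. The numbers $y_t=\ln c_t/\ln(6N/\delta)$ satisfy $y_1\le1$ and $y_{t+1}=(2t+4)y_t+1$. Since $2t+5\le\tau+4$ for $t<\ell$, we get $y_\ell\le(\tau+4)^{\ell-1}$, which gives \eqref{eq:kappa}.

Finally, if $\deg p<D$ and nodes $i,j$ are at distance $D$, the $(i,j)$ entry of $p(A)-J$ is $-1/N$.

\subsection{Proofs of Lemma~\ref{lem:descent} and Theorems~\ref{th:nonconvex} and~\ref{th:pl}}\label{app:conv}

Let $\bar g^k=\frac1N\sum_i\nabla f_i(x_i^k)$ and $u_k=\|\bar g^k\|$. Averaging \eqref{eq:map} gives $\bar x^{k+1}=\bar x^k-\zeta\bar g^k$. Also $\|\bar g^k-\nabla f(\bar x^k)\|\le E_k$. The descent lemma with $\zeta=1/(2L)$ yields
\begin{equation}\label{eq:mean}
4L\big(f(\bar x^{k+1})-f(\bar x^k)\big)\le-\|\nabla f(\bar x^k)\|^2-\frac{u_k^2}2+E_k^2 .
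\end{equation}
Subtracting consecutive primal updates eliminates $\mb q^k$ and gives a recursion of the type used in \cite{nids}:
\[
\mb x^{k+2}=\omega(H)(2\mb x^{k+1}-\mb x^k)-G(\mb g^{k+1}-\mb g^k).
\]
By local smoothness,
\[
\|\mb g^{k+1}-\mb g^k\|/\sqrt N\le E_{k+1}+E_k+M\zeta u_k .
\]
Since $\delta\le L^2/(200M^2)$, both $13\delta M\zeta$ and $13\delta M^2\zeta^2$ are at most $1/24$. Applying $I-J$ to the recursion and using \eqref{eq:props}, we obtain
\[
E_{k+2}\le\tfrac1{12}(2E_{k+1}+E_k)+\tfrac1{24}(E_{k+1}+E_k+u_k).
\]
The right side equals $(5E_{k+1}+3E_k+u_k)/24$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cons}
16E_{k+2}^2\le\tfrac14\big(5E_{k+1}^2+3E_k^2+u_k^2\big).
\end{equation}
Combining \eqref{eq:mean} and \eqref{eq:cons} gives
\[
V^{k+1}-V^k\le-\|\nabla f(\bar x^k)\|^2-\tfrac{43}4E_{k+1}^2-\tfrac94E_k^2,
\]
which implies \eqref{eq:descent}. At the start, $E_0=0$ and $\mb x^1=\mb x^0-G\mb g^0$. Thus $E_1\le13\delta M\zeta\sigma$ and $16E_1^2\le676\delta^2M^2\sigma^2/L^2\le4\delta\sigma^2$. This proves Lemma~\ref{lem:descent}.

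With \eqref{eq:delta}, $V^0\le8L\Delta$. Summing \eqref{eq:descent} and using $V^T\ge0$ proves Theorem~\ref{th:nonconvex}. Under Assumption~\ref{as:pl}, \eqref{eq:descent} and $\nu\le L$ give $V^{k+1}\le(1-\frac\nu{2L})V^k$. Iterating and dividing by $4L$ proves Theorem~\ref{th:pl}.

\subsection{Proof of Theorem~\ref{th:threshold}}\label{app:threshold}

Let $A=\operatorname{diag}(a_1,\dots,a_N)$ be admissible in $\mathcal Q$. We first show that
\begin{equation}\label{eq:stable}
G^{1/2}AG^{1/2}\preceq2I .
\end{equation}
Put $y^0=0$ and $y^{k+1}=y^k-G^{1/2}\mb z^k$. Then $\mb x^k=G^{1/2}y^k$ and $y^k$ lies in the range of $G$, so $y^k$ is bounded whenever $\mb x^k$ is. Define
\[
X=G^{1/2}(A+\rho H)G^{1/2},\qquad Y=\theta\rho\,G^{1/2}\tilde HG^{1/2}.
\]
For $k\ge1$, \eqref{eq:map} gives
\[
y^{k+1}+(X+Y-2I)y^k+(I-X)y^{k-1}=0 .
\]
The associated symmetric matrix polynomial is $Q(\xi)=(\xi-1)^2I+(\xi-1)X+\xi Y$.

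Suppose \eqref{eq:stable} fails. Then $Q(-1)=4I-2X-Y$ has a negative eigenvalue, while $Q(\xi)\succ0$ as $\xi\to-\infty$. Hence $Q(\xi)u=0$ for some $\xi<-1$ and $u\ne0$. The vector $b=G^{1/2}u$ is nonzero, since otherwise $Q(\xi)u=(\xi-1)^2u$. Take its entries as the linear coefficients $b_i$, and let
\[
\psi_k=u^\tr\big(\xi y^{k+1}-(I-X)y^k\big).
\]
The recursion and $u^\tr Q(\xi)=0$ give $\psi_k=\xi\psi_{k-1}$. Also $\psi_0=-\xi\|b\|^2\ne0$. So $y^k$ is unbounded, a contradiction. This proves \eqref{eq:stable}. Since $u$ can be scaled down, the argument needs only problems with arbitrarily small $\Delta$ and $\sigma$.

Now let $v\perp\mb 1$ be a unit eigenvector of $G$ with eigenvalue $\gamma=\|G-\zeta J\|$. Both matrices $A=LI\pm(M-L)\operatorname{diag}(v)$ are admissible. By \eqref{eq:stable},
\[
\|G^{1/2}\operatorname{diag}(v)G^{1/2}\|\le2/(M-L).
\]
Testing with the unit vectors $\mb 1/\sqrt N$ and $v$ gives $\sqrt{\zeta\gamma/N}\le2/(M-L)$, which is \eqref{eq:necessary}.

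If $\tau<D$, the last part of Theorem~\ref{th:design} gives $\gamma\ge\zeta/N$, so $\zeta\le2N/(M-L)$. When every $f_i(x)$ equals $\frac L2x^2-x$, the nodes stay in agreement, and after $k$ iterations the gap has been multiplied by $(1-\zeta L)^{2k}\ge1-2k\zeta L$. Halving it requires $k\ge1/(4\zeta L)\ge(M-L)/(8NL)$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the hard functions of \cite{carmon} for (i) and of \cite{yue} for (ii). After scaling, each is an $L$-smooth function
\[
F(x)=\varphi_1(x_1)+\sum_{j\ge2}\varphi_j(x_{j-1},x_j)
\]
of scalar coordinates $x_j$, with $F(0)-\inf F\le\Delta$. Each $\varphi_j$ is $\mathcal O(L)$-smooth, and $\nabla\varphi_j(0,0)=0$ for $j\ge2$. In case (ii), $F$ satisfies Assumption~\ref{as:pl}. No point supported on the first $K$ coordinates has the required accuracy, where $K=\Omega(L\Delta/\epsilon^2)$ in (i) and $K=\Omega((L/\nu)\log(1/\epsilon))$ in (ii).

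Choose two nodes at distance $D$. Give one of them $N\sum_{j\text{ odd}}\varphi_j$, give the other $N\sum_{j\text{ even}}\varphi_j$, and give all remaining nodes the zero function. Terms of equal parity involve disjoint coordinates, so the local costs are $\mathcal O(NL)$-smooth. At the origin only $\varphi_1$ has a nonzero gradient, so the initial disagreement is at most $N\|\nabla F(0)\|^2\le2NL\Delta$.

For $j\ge2$, the first coordinate of index at least $j$ to appear must be produced by $\varphi_j$, at a point with $x_{j-1}\ne0$. The owner of $\varphi_j$ cannot produce coordinate $j-1$ while its coordinates $j-1$ and $j$ both vanish. It must therefore receive that coordinate from the other owner, which takes $D$ rounds. By induction, all vectors are supported on the first $K$ coordinates until $KD$ rounds have passed.

\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}

The proof counts how many different hubs are compatible with a small spectrum. It needs an algebraic lemma.

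\begin{lemma}\label{lem:count}
Let $S$ and $\Pi$ be monic polynomials of degrees $a$ and $a+b+1$. At most $\binom{a+b+1}{b}$ monic polynomials $U$ of degree $b$ with distinct roots divide $\Pi+\lambda^2SU'$.
\end{lemma}
\begin{proof}
The case $b=0$ is trivial. Otherwise write $U=\prod_{l=1}^b(\lambda-u_l)$ with $u\in\mathbb C^b$. Let $\sum_{j<b}R_j(u)\lambda^j$ be the remainder of $\Pi+\lambda^2SU'$ modulo $U$. The polynomial $U$ is homogeneous in $(\lambda,u)$ and monic in $\lambda$, so division by $U$ preserves homogeneous degree. Hence $R_j$ has degree at most $a+b+1-j$. Its part $R_j^*$ of that degree is the coefficient of $\lambda^j$ in the remainder of $\lambda^{a+2}(\lambda^{b-1}+U')$.

Suppose all $R_j^*$ vanish at some $u\ne0$. Write $U=\lambda^{b-c}U_0$, where $U_0(0)\ne0$ and $c=\deg U_0\ge1$. Then $U_0$ divides $\lambda^{b-1}+U'$. Since $U'\equiv\lambda^{b-c}U_0'$ modulo $U_0$, it also divides $\lambda^{c-1}+U_0'$. The latter has degree $c-1$ and leading coefficient $c+1$, a contradiction.

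The homogenized system $R_0=\dots=R_{b-1}=0$ thus has no solution at infinity, and hence has finitely many solutions. By B\'ezout's theorem, there are at most $\prod_{j<b}(a+b+1-j)$. Each $U$ with distinct roots accounts for $b!$ of them.
\end{proof}

Let $r(H)=J$ and $\tau=\deg r$. Since $H$ commutes with $J$, all its row and column sums are equal. After shifting $H$ and $r$, we may take them to be zero. Summing row sums minus column sums over one side of an edge $\{i,j\}$ gives $H_{ij}=H_{ji}$. So $H$ is a Laplacian with real weights. These are nonzero, because $J$ has no zero entry. Every nonzero eigenvalue of $H$ is a root of $r$, so there are at most $\tau$ distinct ones.

We use an elementary fact. A function $\lambda-c_0-\sum_{j=1}^mc_j/(\lambda-p_j)$, with $c_1,\dots,c_m>0$ and distinct real $p_j$, increases from $-\infty$ to $\infty$ on each of the $m+1$ intervals cut out by its poles. It thus has $m+1$ simple real zeros, and its reciprocal is a sum of simple poles with positive residues.

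Fix hub $k$. Let $s_1,\dots,s_a$ be the distinct weights that occur on at least two of its leaf edges, with multiplicities $m_1,\dots,m_a$. Let $u_1,\dots,u_b$ be those that occur once. Each $s_j$ is a nonzero eigenvalue of $H$, with an eigenvector supported on two leaves. For the principal submatrix on the hub and its leaves, the hub entry of the resolvent is $1/F_k$, where
\[
F_k(\lambda)=\lambda-H_{kk}-\sum_{j=1}^a\frac{m_js_j^2}{\lambda-s_j}-\sum_{l=1}^b\frac{u_l^2}{\lambda-u_l}.
\]
Write $F_k=\Pi_k/(S_kU_k)$ with $S_k=\prod_j(\lambda-s_j)$ and $U_k=\prod_l(\lambda-u_l)$. Then $\Pi_k$ is monic with $a+b+1$ distinct real roots.

At the root $o$, the diagonal entry of $(\lambda I-H)^{-1}$ is the reciprocal of
\[
\lambda-H_{oo}-\sum_{k=1}^nH_{ok}^2/F_k(\lambda).
\]
This function has the form above. No residues cancel, so its poles are exactly the set $\mathcal Z$ of all roots of $\Pi_1,\dots,\Pi_n$. Its $|\mathcal Z|+1$ zeros are eigenvalues of $H$. Hence $|\mathcal Z|\le\tau$, and $a+b+1\le\tau$ for every hub.

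As $k$ varies, there are at most $2^\tau$ possibilities for $S_k$ and at most $2^\tau$ for $\Pi_k$. These two polynomials determine $a$ and $b$. The residue of $F_k$ at $u_l$ is $-u_l^2$, so $U_k$ divides $\Pi_k+\lambda^2S_kU_k'$. Lemma~\ref{lem:count} then leaves at most $2^\tau$ possibilities for $U_k$.

The triple $(S_k,\Pi_k,U_k)$ determines $F_k$, hence every $m_j$, and hence $k=b+\sum_jm_j$. Therefore $n\le8^\tau$. Since $N\le n^2$ for $n\ge4$, we conclude that $\tau\ge\frac16\log_2N$.

\end{document}
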